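\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\title{Per-File Secretive Coded Caching with Common Demands: The Exact Many-User Tradeoff for Share-and-Key Placements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Common demands make some transmissions of a coded caching scheme redundant. Suthan, Chugh and Krishnan proposed to obtain this saving in secretive coded caching by removing keys from the transmissions. We show that their scheme can leak information even about a single undemanded file. We then study how much can be saved when every set of $\ell$ undemanded files must be completely hidden from each user. Consider $N$ files, $K$ users and a fixed cache size $M>1$, with $N\to\infty$, $K/N\to\infty$ and $\ell=o(N)$. Among placements made of independent file shares and arbitrary keys, the optimal average rate is $N(1-e^{-\mu})/\mu+o(N)$, where $M=\mu+e^{-\mu}$. This is below the rate of the earlier scheme at every such $M$, and it can also be attained without any randomness. For unrestricted placements we prove the lower bound $N(M-\sqrt{M^2-1})-o(N)$, which is within a factor of two.
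\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, a server with $N$ files fills the caches of $K$ users, each of the size of $M$ files, before the demands are known. It later serves all the demands with one broadcast. Yu, Maddah-Ali and Avestimehr \cite{YMA} removed the transmissions that common demands make redundant, and proved the resulting scheme optimal for uncoded placement. The saving is largest when the users far outnumber the files. In the \emph{many-user limit}, where $N\to\infty$ and $K/N\to\infty$ with $M$ fixed, their rate is $N\phi(M)+o(N)$, where
\[
\phi(y)=\frac{1-e^{-y}}{y},\qquad \phi(0)=1 .
\]

Ravindrakumar et al.\ \cite{RPKP} added the requirement that a user learn nothing about the files it has not demanded. Their scheme caches secret shares of the files and protects each transmission with its own key. Its rate in the many-user limit is $N/(M-1)+o(N)$. Fang, Liu and Kang have since found the end points of the tradeoff \cite{FLK1}, the tradeoff for three users \cite{FLK3}, and an order-optimal scheme that also hides the demands \cite{FLK2}. The last of these has the same limiting rate as \cite{RPKP}.

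Independent keys destroy the redundancy used in \cite{YMA}. Suthan, Chugh and Krishnan \cite{SCK} therefore studied a keyless delivery, and kept keys only on the transmissions from which a share of an undemanded file could be decoded. Their scheme has rate $N\phi(M-1)+o(N)$ in the many-user limit, and is stated to be perfectly secretive.

In this work, we ask how far this use of common demands can be taken. We first compute the information that the keyless delivery reveals about each file. The leakage can be positive when no single share is decodable, and the scheme of \cite{SCK} is not perfectly secretive. In fact, for $1<M<1+\ln 2$, no perfectly secretive scheme attains its many-user rate.

We then require that any $\ell$ undemanded files be jointly hidden from each user. The case $\ell=1$, per-file secrecy, is already stronger than the condition on shares examined in \cite{SCK}. The case $\ell=N-1$ is perfect secrecy. For $M>1$ and $\ell=o(N)$, our main result is that the optimal average rate in the many-user limit is
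\begin{equation}\label{main}
N\phi(\mu)+o(N),\qquad\text{where } M=\mu+e^{-\mu},\ \mu>0,
\end{equation}
among all \emph{share-and-key} placements, with arbitrary delivery. This class contains the placements of \cite{MaN,YMA,RPKP,SCK}. Thus all the savings of \cite{YMA} can be kept at a cost of $e^{-\mu}$ files of cache, and within this class the cost is unavoidable. Since $\mu>M-1$, the rate (\ref{main}) is strictly below that of \cite{SCK}. It is also attained by a deterministic scheme. For unrestricted placements, we show that it cannot be improved by more than a factor of two.

Section \ref{sec2} gives the model and the main idea. Section \ref{sec3} computes the leakage of the keyless delivery. Section \ref{sec4} presents the new scheme, and Section \ref{sec5} proves the lower bounds.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$. A set used as a subscript selects a tuple, as in $W_J=(W_n)_{n\in J}$. A binomial coefficient $\binom nm$ is zero unless $0\le m\le n$. All fields are finite and of characteristic two.

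\section{Secretive Coded Caching}\label{sec2}
The server holds $N\ge2$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each, and may use private randomness. Each of the $K\geq 2$ users stores a cache $Z_k$ of at most $MF$ bits. For a public demand vector $\dv\in[N]^K$, the server broadcasts a message $X_{\dv}$ of $R_{\dv}F$ bits. User $k$ must recover $W_{d_k}$ from $(X_{\dv},Z_k)$ without error. The average rate $R_{avg}$ is the mean of $R_{\dv}$ over uniform $\dv$. The number of distinct demands is $N_e=N_e(\dv)$.

\begin{definition}[$\ell$-secrecy]
For $1\le\ell\le N-1$, a scheme is \emph{$\ell$-secretive} if $I(W_J;X_{\dv},Z_k)=0$ for all $\dv$, all $k$, and all $J\subseteq[N]\setminus\{d_k\}$ with $|J|\le\ell$.
\end{definition}

This is the caching form of weak security in network coding \cite{BN} and of block security in index coding \cite{DSC}. For $\ell<N-1$, it allows a user to learn combinations of more than $\ell$ undemanded files.

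\begin{definition}[Share-and-key placement]\label{sk}
A placement is \emph{share-and-key} if there are a key variable $\Theta$, independent of the library, and finite lists of shares $S_1,\dots,S_N$, such that the following hold.
\begin{enumerate}
\item $\Theta$ and all the individual shares are mutually independent.
\item $W_n$ is a function of $(S_n,\Theta)$.
\item $Z_k$ consists of a fixed subset $C_k$ of the shares and a function of $\Theta$.
\end{enumerate}
\end{definition}

The shares may have any number and sizes, and the keys of different users may be correlated in any way. We denote by $R^*_\ell(M)$ the infimum of $R_{avg}$ over all $F$ and all $\ell$-secretive schemes. We denote by $R^{sk}_\ell(M)$ the infimum over those with a share-and-key placement.

We recall the placement of \cite{RPKP}, which has a parameter $t$ and cache size $M=1+Nt/(K-t)$. A linear ramp scheme encodes $W_n$ into independent uniform shares $S_n^B$, one for each $t$-subset $B\subseteq[K]$, of $F_s=F/\binom{K-1}{t}$ bits each. User $k$ stores the shares with $k\in B$, which are independent of $W_n$. Given these, the remaining shares and $W_n$ determine each other. For each $(t+1)$-subset $\cA$, the users in $\cA$ also store an independent key $T_{\cA}$ of $F_s$ bits. Put
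\begin{equation}\label{YA}
Y_{\cA}=\sum_{x\in\cA}S_{d_x}^{\cA\setminus\{x\}} .
\end{equation}
The scheme of \cite{RPKP} sends every $T_{\cA}+Y_{\cA}$. The scheme $SCC_{keyless}$ of \cite{SCK} sends every $Y_{\cA}$.

The scheme $SCC_{common}$ of \cite{SCK} keeps the key when $\cA$ has \emph{demand profile} $(t,1)$, that is, when $t$ of its users demand one file and the remaining user demands another. Of the other $Y_{\cA}$, it sends those which involve a leader, one leader being chosen for each demanded file. It makes $\binom K{t+1}-\binom{K-N_e}{t+1}+\Delta_t$ transmissions, where $\Delta_t$ counts the leaderless sets of profile $(t,1)$.

In the many-user limit, $\EE[N-N_e]=N(1-1/N)^K=o(N)$. Also, for fixed $c$, uniformly over $r\le N$ and $j\le cK/N$,
\begin{equation}\label{binom}
\frac{\binom{K-r}{j}}{\binom Kj}=\frac{\binom{K-j}{r}}{\binom Kr}
=\prod_{i=0}^{r-1}\Big(1-\frac{j}{K-i}\Big)=e^{-rj/K}+o(1).
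\end{equation}
Since $\EE\Delta_t\le(t+1)N^{1-t}\binom K{t+1}$ and $t\to\infty$, the average rate of $SCC_{common}$ is $N\phi(M-1)+o(N)$.

\subsection{Intuition behind this work}
A user can learn a sum of shares without learning any one of them.

\begin{example}\label{ex1}
Let $N=3$, $K=6$, $t=3$ and $\dv=(1,1,2,2,3,3)$. No set has profile $(3,1)$, and every $4$-subset contains a leader. Hence $SCC_{common}$ sends all the $Y_{\cA}$ without keys. We have
\begin{align*}
Y_{2345}+Y_{2346}={}&S_1^{345}+S_1^{346}\\
&+S_2^{235}+S_2^{236}+S_2^{245}+S_2^{246}.
\end{align*}
User $1$ decodes all the shares of $W_1$, so it learns the sum on the second line. Given its cache, the ten missing shares of $W_2$ are an invertible function of $W_2$. The user therefore learns $F/10$ bits about $W_2$.
\end{example}

The leakage is nevertheless only partial. If the shares occupy $\mu$ files of cache, the keyless delivery reveals a fraction of about $e^{-\mu}$ of each file. A pad of that length, mixed into the file before placement, is enough to cover it. Moreover, $\ell$-secrecy only requires that any $\ell+1$ pads be independent. All $N$ pads can thus be generated from $\ell+1$ seeds, and so small a library is cheap to deliver with the scheme of \cite{RPKP}.

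For the converse, one whole file's worth of every cache is used up in decoding. The broadcast and the demanded file must therefore determine all but $M-1$ files' worth of the cache. A short broadcast cannot do this for all users.

\section{Exact Leakage of the Keyless Scheme}\label{sec3}
Let the shares $S_n^B$ be independent uniform elements of a field $\FF$, and let $C_k$ consist of those with $k\in B$. We work in the graded algebra $\FF[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2)$, and write $x_B=\prod_{k\in B}x_k$. Put
\[
S_n=\sum_{|B|=t}S_n^Bx_B,\qquad v_n=\sum_{k:\,d_k=n}x_k .
\]
The transmissions (\ref{YA}) are the coefficients of $Y=\sum_n v_nS_n$.

Every linear form squares to zero, so every invertible linear change of variables is an automorphism. The nonzero $v_n$ have disjoint supports and can therefore be taken as variables. The ideal generated by $r$ of them has dimension $\binom Kj-\binom{K-r}j$ in degree $j$. In particular, $Y$ can be sent with $\binom K{t+1}-\binom{K-N_e}{t+1}$ symbols, which is the count of \cite{YMA}.

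\begin{lemma}\label{kernel}
Let $O\subseteq[N]\setminus\{d_k\}$ be a set of demanded files, and let $n\in O$. In units of $\log_2|\FF|$,
\[
H(S_n\mid Y,C_k,S_{[N]\setminus O})=\binom{K-1}t-\binom{K-1-|O|}t .
\]
\end{lemma}
\begin{IEEEproof}
Consider the tuples $(D_m)_{m\in O}$ of elements of degree $t$ which do not involve $x_k$ and satisfy $\sum_{m\in O}v_mD_m=0$. These are the changes to the shares that leave the conditioning unchanged. By linearity, the entropy is the dimension of the space of possible $D_n$. No $v_m$ with $m\in O$ involves $x_k$, so we may work in the algebra on the other $K-1$ variables, with these $v_m$ among the variables.

We claim that $D_n$ is possible if and only if it lies in the ideal generated by $\{v_m:m\in O\}$. If $D_n=\sum_{m\in O}v_me_m$ with each $e_m$ of degree $t-1$, take $D_m=v_ne_m$ for $m\ne n$. Then the sum vanishes. Conversely, suppose that a monomial of $D_n$ contains no $v_m$ with $m\in O$. Its product with $v_n$ is nonzero and occurs in no $v_mD_m$ with $m\neq n$, so the sum cannot vanish. This proves the claim, and the dimension formula above completes the proof.
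\end{IEEEproof}

\begin{theorem}\label{leak}
In $SCC_{keyless}$, for every user $k$ and every demanded file $n\ne d_k$,
\[
I(W_n;X_{\dv},Z_k)=\binom{K-N_e}{t}F_s .
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{kernel} with $|\FF|=2^{F_s}$, taking for $O$ all the $N_e-1$ demanded files other than $d_k$. The user decodes $S_{d_k}$. The keys and the uncached shares of files that nobody demands are independent of $(S_n,Y,C_k)$. Hence the lemma gives $H(S_n|X_{\dv},Z_k)$. Given $C_k$, the variables $S_n$ and $W_n$ determine each other. Subtracting from $H(W_n)=\binom{K-1}tF_s$ gives the result.
\end{IEEEproof}

The leakage thus depends on the demands only through $N_e$. In contrast, the number of decodable shares counted in \cite{SCK} depends on how many users share the demand of user $k$.

\section{An Improved Secretive Coded Caching Scheme}\label{sec4}
We begin with the delivery of the pads. Let $m=\ell+1$, and let $\alpha_1,\dots,\alpha_N\in\FF$ be distinct. From independent uniform seeds $U_1,\dots,U_m\in\FF^z$, form the pads
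\begin{equation}\label{pads}
P_n=\sum_{j=1}^{m}\alpha_n^{j-1}U_j,\qquad n\in[N].
\end{equation}
Any $m$ of them are independent and uniform. The next lemma is the scheme of \cite{RPKP} applied to linear combinations of the seeds, in the manner of linear function retrieval \cite{WSJTC}.

\begin{lemma}\label{padlemma}
Let $\gamma>0$. For a suitable $z$ and any large enough field, there is a linear scheme in which user $k$ recovers $P_{d_k}$, and its whole observation is a function of $P_{d_k}$ and of randomness independent of the seeds. In units of one pad, the cache size is at most $1+\gamma$, the rate is at most $1+m/\gamma$, and the randomness, seeds included, is at most $m+\gamma+1+m/\gamma$.
\end{lemma}
\begin{IEEEproof}
Put $\tau=\lfloor K\gamma/(m+\gamma)\rfloor$ and $z=\binom{K-1}\tau$. Let $\Lambda$ be a Vandermonde matrix with $z$ rows and with columns indexed by the $\tau$-subsets of $[K]$, so that any $z$ columns are independent. Independently for each $j$, choose $\hat U_j$ uniformly subject to $\Lambda\hat U_j=U_j$.

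User $k$ stores the entries $\hat U_j^B$ with $k\in B$. The other $z$ columns of $\Lambda$ form an invertible matrix, so these entries are independent of the seeds. The user also stores an independent uniform key $T_{\cA}\in\FF$ for each $(\tau+1)$-subset $\cA\ni k$.

Put $\hat P_n=\sum_j\alpha_n^{j-1}\hat U_j$, so that $\Lambda\hat P_n=P_n$. The server sends $T_{\cA}+\sum_{x\in\cA}\hat P_{d_x}^{\cA\setminus\{x\}}$ for every $\cA$. From the sets $\cA\ni k$, user $k$ recovers $\hat P_{d_k}$ and hence $P_{d_k}$.

The transmissions with $k\notin\cA$ are masked by keys that the user does not hold. Together with its cache, they are therefore independent of the seeds. The transmissions with $k\in\cA$ are determined by the cache and $\hat P_{d_k}$, and $\hat P_{d_k}$ is determined by the cache and $P_{d_k}$. This proves the claim about the observation.

The cache size is $1+m\tau/(K-\tau)\le1+\gamma$, and the rate is $K/(\tau+1)\le1+m/\gamma$. The seeds, the sharing and the keys use $m$, $m\tau/(K-\tau)$ and $K/(\tau+1)$ units of randomness, respectively.
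\end{IEEEproof}

We now describe the scheme, which we call $SCC_{pad}$. Add $N$ dummy users, the $n$th of which always demands $W_n$. There are then $K'=K+N$ users, and every file is demanded. Fix $1\le t\le K$, and put
\[
f=\binom{K'}t,\quad b=\binom{K'-1}{t-1}+\binom{K+\ell-1}{t},\quad \beta=\frac bf .
\]
A \emph{packet} is a vector in $\FF^z$. Each file has $f$ packets. Each pad $P_n$ has $b$ packets, obtained from $b$ independent copies of (\ref{pads}). The scheme uses a public $f\times b$ matrix $Q$ over $\FF$, chosen below.
\begin{itemize}
\item \emph{Placement.} Form $S_n=W_n+QP_n$, and index its packets by the $t$-subsets $B$ of $[K']$. User $k$ stores the set $C_k$ of all $S_n^B$ with $k\in B$. It also stores its cache from Lemma \ref{padlemma}, for each of the $b$ copies.
\item \emph{Delivery.} Send the keyless transmission $Y$ for the $K'$ users, with the redundant packets removed. Deliver the pads to the $K$ real users by Lemma \ref{padlemma}.
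\end{itemize}

\begin{theorem}\label{scheme}
Let $1\le\ell\le N-1$, $1\le t\le K$ and $\gamma>0$. For a large enough field and a suitable $Q$, the scheme $SCC_{pad}$ is $\ell$-secretive and has a share-and-key placement. Its cache size is at most $Nt/K'+\beta(1+\gamma)$, and for every $\dv$,
\[
R_{\dv}\le\frac{\binom{K'}{t+1}-\binom{K}{t+1}}{\binom{K'}t}+\beta\Big(1+\frac{\ell+1}\gamma\Big).
\]
\end{theorem}
\begin{IEEEproof}
User $k$ obtains $S_{d_k}$ from $(Y,C_k)$ as in \cite{MaN}, and obtains $P_{d_k}$ by Lemma \ref{padlemma}. Hence it recovers $W_{d_k}$. The cache size and rate follow by adding the two parts. Let $\Theta$ be all the randomness of the pad scheme. The files are uniform and independent of $\Theta$, and hence so are the $S_n$. Thus Definition \ref{sk} is satisfied.

For secrecy, fix $\dv$, $k$ and $J\subseteq[N]\setminus\{d_k\}$ with $|J|\le\ell$. By Lemma \ref{padlemma}, it suffices to show that $W_J$ is independent of $(Y,C_k,P_{d_k})$. The $z$ coordinates of the packets are independent copies of one another, so we consider one coordinate.

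For $n\in J$, let $\mathcal L_n$ be the space of $y\in\FF^f$ such that $y^TS_n$ is a linear function of $(Y,C_k,S_{J\setminus\{n\}})$. Apply Lemma \ref{kernel} with $K'$ users and $O=([N]\setminus(J\cup\{d_k\}))\cup\{n\}$. Since $|O|\ge N-\ell$, we get
\[
\dim\mathcal L_n\le f-\binom{K'-1}t+\binom{K+\ell-1}t=b .
\]
Choose $Q$ such that $y^TQ\ne0$ for every nonzero $y$ in each of these spaces, over all $(\dv,k,J,n)$. Each space imposes the nonvanishing of a nonzero polynomial in the entries of $Q$. The number and degrees of these polynomials are bounded independently of the field, so $Q$ exists when the field is large.

Now suppose that
\[
\sum_{n\in J}y_n^TW_n=\sum_{n\in J}y_n^TS_n+\sum_{n\in J}y_n^TQP_n
\]
is a linear function of $(Y,C_k,P_{d_k})$. The shares and the seeds are independent and uniform, so we may compare their contributions separately. Comparing the shares gives $y_n\in\mathcal L_n$ for every $n\in J$. The pads indexed by $J\cup\{d_k\}$ are independent and uniform, so comparing the seeds gives $y_n^TQ=0$. Hence every $y_n$ is zero. No nonzero linear function of $W_J$ is determined by the observation. For linear functions of a uniform vector, this is equivalent to independence.
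\end{IEEEproof}

The keys can themselves be extracted from the library. The argument is the generic linear mixing used in weakly secure coding \cite{BN}.

\begin{lemma}\label{derand}
Suppose that a linear $\ell$-secretive scheme uses a uniform random vector of $\theta F$ bits, and that $R_{\dv}+M+\ell+\theta\le N$ for all $\dv$. Then, over a large enough extension field, there is a deterministic linear $\ell$-secretive scheme with the same cache size and rates.
\end{lemma}
\begin{IEEEproof}
Decodability and secrecy are rank conditions, so they survive a field extension. Write the observation of user $k$ under $\dv$ as $\mathbf AW+\mathbf B\Theta$, where $W$ is the library and $\Theta$ is the random vector. Let $E_J$ be the space of linear forms in $W_J$, and let $E$ be the sum of $E_J$ and the row space of $\mathbf A$. In units of files, $\dim E\le R_{\dv}+M+\ell\le N-\theta$. Over a large field, we can therefore choose one matrix $\Gamma$ whose rows are independent modulo $E$ for all $(\dv,k,J)$. Replace $\Theta$ by $\Gamma W$.

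Decoding works for every value of $\Theta$, so it is unaffected. If $y^T(\mathbf A+\mathbf B\Gamma)\in E_J$, then $y^T\mathbf B\Gamma\in E$, and so $y^T\mathbf B=0$. Then $y^T\mathbf A\in E_J$, and this form is observed in the original scheme. It is zero by the secrecy of that scheme.
\end{IEEEproof}

\begin{corollary}\label{ach}
Fix $M=\mu+e^{-\mu}$ with $\mu>0$. In the many-user limit with $\ell=o(N)$, there are $\ell$-secretive share-and-key schemes with $R_{\dv}\le N\phi(\mu)+o(N)$ for every $\dv$. There are also deterministic $\ell$-secretive schemes with this rate.
\end{corollary}
\begin{IEEEproof}
Fix $0<\mu'<\mu$. The function $y+e^{-y}$ is strictly increasing for $y>0$, so we can fix $\gamma>0$ with $\mu'+e^{-\mu'}(1+\gamma)<M$. Take $t=\lceil\mu'K'/N\rceil$ in Theorem \ref{scheme}. By (\ref{binom}), $\beta\to e^{-\mu'}$, so the cache size is eventually below $M$. The rate is at most
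\[
\frac{K'-t}{t+1}\big(1-e^{-\mu'}+o(1)\big)+O(\ell)=N\phi(\mu')+o(N).
\]
The scheme uses $O(\ell)=o(N)$ files of randomness, and $\phi(\mu')<1$. Hence Lemma \ref{derand} applies for large $N$. Finally, let $\mu'\to\mu$.
\end{IEEEproof}

\section{Lower Bounds on the Average Rate}\label{sec5}
In this section, entropies are measured in units of $F$, and $\epsilon=M-1$. The following observation appears in \cite[Lemma 2]{FLK2} under a stronger secrecy requirement.

\begin{lemma}\label{resid}
In a $1$-secretive scheme, if $N_e(\dv)\ge2$, then $H(Z_k|X_{\dv},W_{d_k})\le\epsilon$ for every $k$.
\end{lemma}
\begin{IEEEproof}
Some user demands a file other than $d_k$, so $H(W_{d_k}|X_{\dv})=1$. Since user $k$ decodes, $M\ge H(Z_k|X_{\dv})=1+H(Z_k|X_{\dv},W_{d_k})$.
\end{IEEEproof}

We now prove the main theorem.

\begin{theorem}\label{exact}
Fix $M=\mu+e^{-\mu}$ with $\mu>0$. If $N\to\infty$, $K/N\to\infty$ and $1\le\ell=o(N)$, then
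\[
\frac{R^{sk}_\ell(M)}N\longrightarrow\frac{1-e^{-\mu}}\mu .
\]
\end{theorem}
\begin{IEEEproof}
Corollary \ref{ach} gives the upper bound. For the lower bound, take any $1$-secretive share-and-key scheme. Put $\psi=1-\phi$, and fix $c>0$ and $\eta\in(0,1)$. The error terms below do not depend on the scheme.

List the shares of all the files as $s_1,s_2,\dots$, in nonincreasing order of the number of users caching them. Let $s_i$ belong to file $n(i)$ and be cached by the set of users $B_i$. Define
\[
\mu_i=\frac{N|B_i|}K,\qquad w_i=I(W_{n(i)};s_i\mid\Theta,s_{[i-1]}).
\]
Then $w_i\le H(s_i)$. By Definition \ref{sk} and the chain rule, the weights of the shares of each file sum to $1$. In particular, $\sum_iw_i=N$.

Since $s_i$ is independent of $(\Theta,s_{[i-1]})$, conditioning on fewer of the earlier shares cannot increase its mutual information with $W_n$. The chain rule therefore gives, for every set $\cI$ of indices,
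\begin{equation}\label{weights}
H(W_n\mid\Theta,s_{\cI})\ge\sum_{i\notin\cI,\ n(i)=n}w_i .
\end{equation}
For $0\le x\le c$, let $\cI_x=\{i:\mu_i\ge x\}$. This is an initial segment of the list. The proof has four stages.

\textit{Stage 1: The part of the broadcast spent on the other shares.}
We use the acyclic bound of \cite{WTP,YMA}, conditioned on $(\Theta,s_{\cI_x})$. Order the users uniformly at random. Let $u_1,\dots,u_{N_e}$ be, in order, the users who are the first to demand their files, and let $n_r=d_{u_r}$. Put
\[
V_r=(\Theta,s_{\cI_x},Z_{u_1},\dots,Z_{u_r},W_{n_1},\dots,W_{n_{r-1}}).
\]
Decoding gives $H(X_{\dv}|V_r)=H(W_{n_r}|V_r)+H(X_{\dv}|V_r,W_{n_r})$. Conditioning further at each step, we get
\[
H(X_{\dv}|\Theta,s_{\cI_x})\ge\sum_{r=1}^{N_e}H(W_{n_r}|V_r).
\]
The tuple $V_r$ is a function of $\Theta$, the shares in $\cI_x$, the shares cached by $u_1,\dots,u_r$, and the shares of files other than $n_r$. By (\ref{weights}), the $r$th term is at least the total weight of the $i\notin\cI_x$ with $n(i)=n_r$ and $B_i\cap\{u_1,\dots,u_r\}=\emptyset$.

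Now average over $\dv$ and the ordering. The distribution is invariant under separate relabelings of the users and of the files. Hence, given $N_e$, the file $n_r$ and the set $\{u_1,\dots,u_r\}$ are independent and uniform. The expected coefficient of $w_i$ is thus
\[
\frac1N\,\EE\sum_{r=1}^{N_e}\frac{\binom{K-|B_i|}r}{\binom Kr}=\int_0^1e^{-\mu_iy}dy+o(1)=\phi(\mu_i)+o(1).
\]
Here we used (\ref{binom}), $\mu_i<c$ and $\EE[N-N_e]=o(N)$. So, uniformly in $x$,
\begin{equation}\label{stage1}
\EE H(X_{\dv}|\Theta,s_{\cI_x})\ge\sum_{i\notin\cI_x}w_i\phi(\mu_i)-o(N).
\end{equation}

\textit{Stage 2: A short broadcast leaves the shares uncertain.}
Let $a=\lceil\eta N\rceil$ and $\Omega=(\Theta,X_{\dv},W_{[a]})$. For each $\dv$, define
\[
\sigma_i=\min\{w_i,\ H(s_i\mid\Omega,s_{[i-1]})\}.
\]
The shares are independent and $w_i\le H(s_i)$, so $\sigma_i\ge w_i-I(s_i;\Omega|s_{[i-1]})$. Summing over the initial segment $\cI_x$ gives
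\[
\sum_{i\in\cI_x}\sigma_i\ge\sum_{i\in\cI_x}w_i-I(s_{\cI_x};\Omega).
\]
The shares are independent of $\Theta$, and hence
\[
I(s_{\cI_x};\Omega)\le R_{\dv}-H(X_{\dv}|\Theta,s_{\cI_x})+a .
\]
Combining these with (\ref{stage1}), we obtain
\[
\EE\sum_{i\in\cI_x}\sigma_i\ge N-R_{avg}-a-\sum_{\mu_i<x}w_i\psi(\mu_i)-o(N).
\]
Integrate over $0\le x\le c$, and write $\bar\mu_i=\min(\mu_i,c)$. Using $\sum_iw_i=N$, we get
\begin{align}\label{stage2}
\EE\sum_i\bar\mu_i\sigma_i\ge{}&c(N-R_{avg}-a)\notag\\
&-N\max_{0\le y\le c}\psi(y)(c-y)-o(N).
\end{align}

\textit{Stage 3: Secrecy limits this uncertainty.}
Let $G$ be the set of users who demand a file in $[a]$. Each user lies in $G$ independently with probability $p=a/N\ge\eta$. If $N_e\ge2$ and $k\in G$, then Lemma \ref{resid} and the chain rule give
\[
\epsilon\ge H(C_k|\Omega)\ge\sum_{i:\,k\in B_i}\sigma_i .
\]
Put $\xi_i=N|B_i\cap G|/(pK)$. Summing over $k\in G$ yields $\sum_i\xi_i\sigma_i\le\epsilon N|G|/(pK)$, and the right side has mean $\epsilon N$.

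The variable $\xi_i$ has mean $\mu_i$ and variance at most $\mu_iN/(pK)$. For $\mu_i>0$, we have $\bar\mu_i-\xi_i\le(\bar\mu_i/\mu_i)(\mu_i-\xi_i)$. It follows, for every $i$, that
\[
\EE(\bar\mu_i-\xi_i)^+\le\sqrt{cN/(\eta K)}=o(1).
\]
Since $0\le\sigma_i\le w_i$, we also have
\[
\sum_i\bar\mu_i\sigma_i\le\sum_i\xi_i\sigma_i+\sum_iw_i(\bar\mu_i-\xi_i)^+ .
\]
The demands with $N_e=1$ have probability $o(1)$, and the left side never exceeds $cN$. Therefore
\begin{equation}\label{stage3}
\EE\sum_i\bar\mu_i\sigma_i\le\epsilon N+o(N).
\end{equation}

\textit{Stage 4: Choice of $c$.}
The function $\psi(y)=\int_0^1(1-e^{-yu})du$ has $\psi'>0$ and $\psi''<0$. Thus $\psi(y)(c-y)$ is concave on $[0,c]$. For $c=\mu+\psi(\mu)/\psi'(\mu)$, its derivative vanishes at $y=\mu$, so its maximum is $\psi(\mu)(c-\mu)$. Moreover, $\epsilon=\mu+e^{-\mu}-1=\mu\psi(\mu)$. Now (\ref{stage2}) and (\ref{stage3}) give
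\[
c\,(1-R_{avg}/N-\eta)\le\mu\psi(\mu)+(c-\mu)\psi(\mu)+o(1).
\]
That is, $R_{avg}/N\ge\phi(\mu)-\eta-o(1)$. Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

We next remove the restriction on the placement.

\begin{theorem}\label{general}
Fix $M>1$. If $N\to\infty$, $K/N\to\infty$, $1\le\ell\le N-1$ and $\ell/N\to\lambda\in[0,1]$, then
\[
\liminf\frac{R^*_\ell(M)}N\ge\max\Big\{M-\sqrt{M^2-1},\ \frac{\lambda}{2(M-1)}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Fix $0<\eta<1/2$ and an integer $g\ge2$ such that $\kappa=1+g\epsilon\ge2$. Call a file \emph{popular} if at least $g$ users demand it. Since $K/N\to\infty$, the event that at least $(1-\eta)N$ files are popular has probability $1-o(1)$. All expectations below are conditioned on this event. Let $\bar R$ be $R_{avg}$ divided by its probability, so that $\EE R_{\dv}\le\bar R$.

Let $h(s)$ be the average of $H(Z_S)$ over the $s$-subsets $S$ of users. Then $\Delta(s)=h(s+1)-h(s)$ is the average of $H(Z_k|Z_S)$ over $k\notin S$. It is nonincreasing in $s$ and lies in $[0,M]$.

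Let $1\le q\le(1-\eta)N$. Choose uniformly a sequence of distinct popular files $n_1,\dots,n_q$. For each $j$, choose uniformly an ordered set $G_j$ of $g$ users demanding $n_j$. By symmetry, the chosen users form a uniform sequence of $qg$ distinct users. Put
\[
V_j=(X_{\dv},Z_{G_1},\dots,Z_{G_j}),\qquad \rho_j=\EE H(W_{n_{j+1}}|V_j).
\]
Every $k\in G_{j+1}$ decodes $W_{n_{j+1}}$, so
\[
H(Z_k|V_j,W_{n_{j+1}})=H(Z_k|V_j)-H(W_{n_{j+1}}|V_j).
\]
Reveal $W_{n_{j+1}}$ first, and then the $g$ caches. Since $\EE H(Z_k|V_j)\le\Delta(jg)$, this gives
\[
\EE H(V_{j+1}|V_j)\le g\Delta(jg)-(g-1)\rho_j .
\]
Sum over $0\le j<q$. We have $\EE H(V_0)\le\bar R$ and $\EE H(V_q)\ge h(qg)$. Also, $g\sum_{j<q}\Delta(jg)\le gM+h(qg)$, because $\Delta$ is nonincreasing. The terms $h(qg)$ cancel, leaving
\begin{equation}\label{sumrho}
(g-1)\sum_{j<q}\rho_j\le\bar R+gM .
\end{equation}

We now bound $\rho_j$ from below. By Lemma \ref{resid}, $H(V_j|X_{\dv})\le j\kappa$. Given $\dv$ and the first $j$ choices, $n_{j+1}$ is uniform among the remaining popular files, while the chosen files are determined by $V_j$. So $\rho_j$ is at least the expected average of $H(W_n|V_j)$ over all the popular files. These entropies sum to at least $(1-\eta)N-R_{\dv}-j\kappa$, and there are at most $N$ of them. Hence
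\begin{equation}\label{rho1}
\rho_j\ge1-\eta-\bar R/N-j\kappa/N .
\end{equation}
Next, let $\ell'=\min\{\ell,\lceil(1-\eta)N\rceil-1\}$. For any set $J$ of $\ell'$ popular files, some user demands a file outside $J$, so $H(W_J|X_{\dv})=\ell'$. Thus $\sum_{n\in J}H(W_n|V_j)\ge\ell'-j\kappa$. Averaging over $J$ gives
\begin{equation}\label{rho2}
\rho_j\ge1-j\kappa/\ell' .
\end{equation}

Both bounds have the form $\rho_j\ge\delta-j\kappa/N'$, with $\delta\le1$ and $N'\le N$. If $\delta>0$, take $q=\lceil\delta N'/\kappa\rceil$, which is at most $(1-\eta)N$ for large $N$. Then $\sum_{j<q}\rho_j\ge\delta^2N'/(2\kappa)$, and (\ref{sumrho}) gives
\[
\bar R+gM\ge\frac{g-1}{2(1+g\epsilon)}\,\delta^2N' .
\]
Let $r$ be the limit inferior in the theorem, which we may assume finite. Pass to the limit along schemes with $R_{avg}/N\to r$, and then let $\eta\to0$ and $g\to\infty$. From (\ref{rho2}) we get $2\epsilon r\ge\lambda$. From (\ref{rho1}) we get $2\epsilon r\ge((1-r)^+)^2$, which is equivalent to $r\ge M-\sqrt{M^2-1}$.
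\end{IEEEproof}

\begin{remark}
We have $M\phi(\mu)=1-e^{-\mu}+e^{-\mu}\phi(\mu)<1$ and $M-\sqrt{M^2-1}>1/(2M)$. For $\ell=o(N)$, the rate (\ref{main}) is therefore asymptotically within a factor of two of the optimum over all schemes. The factor tends to one as $M\to1$. In that limit, the optimal fraction of the library saved from the broadcast obeys a square-root law: it lies between $(1-o(1))\sqrt{\epsilon/2}$ and $(1+o(1))\sqrt{2\epsilon}$.
\end{remark}

\begin{remark}
The second bound in Theorem \ref{general} shows that (\ref{main}) is unattainable for $M$ close to $1$ whenever $\lambda>0$. For perfect secrecy, the bound is $1/(2\epsilon)$, which exceeds $\phi(\epsilon)$ when $\epsilon<\ln2$. Hence, for $1<M<1+\ln2$, no change to the placement or the delivery can make $SCC_{common}$ perfectly secretive at its many-user rate. A bound of the same order is proved in \cite{FLK2} for the worst-case rate, assuming perfect secrecy together with secrecy against an outside observer.
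\end{remark}

\begin{example}
The table gives the many-user limits of $R_{avg}/N$. The third and fourth rows hold for $\ell=o(N)$.
\begin{center}
\begin{tabular}{l|cccc}
$M$ & 1.1 & 1.5 & 2 & 3\\ \hline
Perfect secrecy \cite{RPKP,FLK2} & 10 & 2 & 1 & 0.5\\
$SCC_{common}$ \cite{SCK} & 0.95 & 0.79 & 0.63 & 0.43\\
$SCC_{pad}$ & 0.79 & 0.58 & 0.46 & 0.32\\
Bound, any placement & 0.64 & 0.38 & 0.27 & 0.17\\
No secrecy \cite{YMA} & 0.61 & 0.52 & 0.43 & 0.32
\end{tabular}
\end{center}
At $M=1.1$, the lower bound exceeds the rate achievable without secrecy. So even per-file secrecy has a cost there, whatever the placement.
\end{example}

We have not determined the exact tradeoff for unrestricted placements, for $\ell$ proportional to $N$, or for $K$ comparable to $N$.

\begin{thebibliography}{11}
\bibitem{MaN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
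\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\bibitem{RPKP} V. Ravindrakumar, P. Panda, N. Karamchandani, and V. Prabhakaran, ``Private coded caching,'' arXiv:1605.01348.
\bibitem{FLK1} H. Fang, N. Liu, and W. Kang, ``Characterizing the optimal memory-rate tradeoff in secure coded caching for small buffer or small rate,'' arXiv:2504.19601.
\bibitem{FLK3} H. Fang, N. Liu, and W. Kang, ``The exact memory-rate tradeoff for three-user secure coded caching,'' arXiv:2611.06311.
\bibitem{FLK2} H. Fang, N. Liu, and W. Kang, ``Order-optimal coded caching with file and demand privacy,'' arXiv:2610.06998.
\bibitem{SCK} Hari Hara Suthan C, I. Chugh, and P. Krishnan, ``An improved secretive coded caching scheme exploiting common demands,'' arXiv:1705.08092.
\bibitem{BN} K. Bhattad and K. R. Narayanan, ``Weakly secure network coding,'' in \emph{Proc. NetCod}, 2005.
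\bibitem{DSC} S. H. Dau, V. Skachek, and Y. M. Chee, ``On the security of index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, 2012.
\bibitem{WSJTC} K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 6, 2021.
\bibitem{WTP} K. Wan, D. Tuninetti, and P. Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2016.
\end{thebibliography}
\end{document}
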